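# Actor-Critic with a Constant Critic Step Size: Removing the Markovian Bias Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2024) conjectured that softmax actor-critic can reach an $\epsilon$-optimal policy in $O(\epsilon^{-2})$ samples, possibly with a constant critic step size $\beta$, because only the critic's bias should matter. We study this question for every $\beta\in(0,1]$, assuming no lower bound on any action probability. With independent samples the conjecture holds for their algorithm, up to logarithmic factors. On a single trajectory it **fails**: the policy can converge almost surely to one that loses $\Omega(\min\{\beta(1-\gamma)^{-2},(1-\gamma)^{-1}\})$, and this is the exact worst-case order of the critic's bias. We then show that delaying each table entry by **one visit to that entry** removes the asymptotic bias **exactly**, whatever the mixing time. With this critic and the score-function actor, on-policy actor-critic on one trajectory has instance-dependent sample complexity $\tilde O(\epsilon^{-1})$.

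## 1 Introduction

An actor-critic algorithm improves a policy using value estimates that are learned at the same time. Practitioners usually keep the critic's step size constant. Convergence proofs usually send it to zero, since they control the critic's mean squared error.

Kumar et al. (2024) take the second route and obtain sample complexity $O(\epsilon^{-3})$ for global optimality. They close with a hypothesis. The actor averages the critic over many steps, so it should suffice to control the critic's bias, which can vanish at a constant step size. They expect this to give $O(\epsilon^{-2})$. They also leave Markovian sampling open.

There are two obstacles. First, their exploration condition forces a positive lower bound on all action probabilities, while a successful actor drives some of these probabilities to zero. Second, constant-step temporal-difference (TD) learning is biased on a Markovian trajectory (Huo et al., 2023). This paper addresses both.

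**The contributions are as follows.**

1. **Exact removal of the Markovian bias.** A one-visit lag makes averaged tabular TD consistent on a single trajectory at every constant step size. It needs one extra table and has no tuning parameter (Theorem 3.2).

2. **The cost of omitting the lag.** The ordinary critic has bias at most $\beta/(1-\gamma)^2$, regardless of the mixing time and the number of states. This order is attained, and it can make the actor converge to the wrong policy (Theorems 3.2 and 3.3).

3. **Global convergence at every constant critic step size.** The algorithm of Kumar et al. (2024) has last-iterate complexity $\tilde O(\epsilon^{-2})$. The lagged critic with the score-function actor attains $\tilde O(\epsilon^{-1})$ on a trajectory. The latter bound holds for a uniformly chosen iterate, and for the last iterate if the optimal policy is unique (Theorem 3.4).

### 1.1 Related works

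**Single-timescale actor-critic.** Olshevsky and Gharesifard (2023) and Chen and Zhao (2023) prove stationarity bounds, which give $O(\epsilon^{-4})$ for global optimality under gradient domination. Kumar et al. (2026) reach $O(\epsilon^{-2})$ using momentum and a replay buffer. Hamza and Chen (2026) reach the same exponent with data from a behavior policy.

**Constant-step stochastic approximation.** With independent data, averaged linear recursions are consistent at suitable constant step sizes (Lakshminarayanan and Szepesvári, 2018). Markovian data create a bias (Huo et al., 2023; Lauand and Meyn, 2023); Lamouri et al. (2026) study the two-timescale case. Extrapolation across step sizes (Huo et al., 2023) and discarding samples (Nagaraj et al., 2020) reduce the effect of dependence. Huo et al. (2024) identify unbiased special cases, including realizable TD with a separately simulated next state. The lag uses every transition and needs no simulator. We know of no earlier use of it for this purpose.

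**Softmax policy gradient.** Conservation of the sum of the logits appears in the convergence proof of Agarwal et al. (2021), and non-uniform smoothness in Mei et al. (2021). For methods without a critic, Mei et al. (2023) and Robertson et al. (2025) show that the updates explore automatically. Lattimore (2026) proves bandit regret bounds with inverse-logarithmic step sizes. Our actor analysis builds on these ideas. It also uses the Poisson equation method (Benveniste et al., 1990) and the Lyapunov argument of Benaïm (1999).

**Table 1. Sample complexity for global optimality.** All constants depend on the MDP. The first three rows use a gradient domination constant that is uniform along the run.

| Work | Sampling | Critic step | Complexity |
|---|---|---|---|
| Chen and Zhao (2023) | trajectory | vanishing | $O(\epsilon^{-4})$ |
| Kumar et al. (2024) | independent | $k^{-2/3}$ | $O(\epsilon^{-3})$ |
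| Kumar et al. (2026) | with buffer | $k^{-1/2}$ | $O(\epsilon^{-2})$ |
| Here, ordinary critic | independent | any constant | $\tilde O(\epsilon^{-2})$ for the 2024 algorithm |
| Here, ordinary critic | trajectory | any constant | can fail to converge to $J^*$ |
| **Here, lagged critic** | **trajectory** | **any constant** | $\tilde O(\epsilon^{-1})$ |

## 2 Preliminaries

Consider an MDP with $S$ states, finite action sets that may depend on the state, transition kernel $P$, rewards $R\in[0,1]$, discount $\gamma<1$ and initial distribution $\mu$. Put $H=1/(1-\gamma)$. We write $x=(s,a)$ for a state-action pair and $\pi(x)=\pi(a|s)$. The compact set of all policies is $\Pi$.

A policy induces kernels $P^\pi$ on states and $P_\pi$ on pairs. Its value, Q-value and advantage are $v^\pi$, $Q^\pi$ and $A^\pi$. Its return is $J^\pi=\mu^Tv^\pi$, and its discounted occupation measure is $d^\pi$. Stars denote optimal quantities. The set of suboptimal pairs is $\mathcal B=\{x:A^*(x)<0\}$.

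We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Define
$$F(\pi)=\sum_s v^\pi(s),\qquad \psi^\pi(x)=\pi(x)A^\pi(x),\qquad w^\pi(s)=\sum_{s_0}(I-\gamma P^\pi)^{-1}(s_0,s)\in[1,SH].$$
The policy gradient formula and the performance difference lemma (see Agarwal et al., 2021) state that
$$\frac{\partial v^{\pi_\theta}(s_0)}{\partial\theta(x)}=(I-\gamma P^{\pi_\theta})^{-1}(s_0,s)\,\psi^{\pi_\theta}(x),\tag{1}$$
$$F^*-F(\pi)=\sum_{x\in\mathcal B}w^\pi(s)\,\pi(x)\,|A^*(x)|.\tag{2}$$
Thus $F^*-F(\pi)$ is comparable to $\sum_{x\in\mathcal B}\pi(x)$, and it bounds $J^*-J^\pi$.

The letters $C,c$ denote positive deterministic constants. They may depend on the MDP, the sampler, the step sizes and the initialization, but not on time.

## 3 Main

Fix $\beta\in(0,1]$ and $\kappa\in\{0,1\}$, and write $\pi_k=\pi_{\theta_k}$. The critic keeps a working table $Q$ and a published table $U$. The actor and the TD target read only $U$.

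> **Algorithm 1.** Start from any $\theta_0$, any pair $X_0$, and $U_0=Q_0$ with entries in $[0,H]$. At iteration $k$, with $X_k=(s_k,a_k)$:
>
> 1. Let $\hat A_k(s,a)=U_k(s,a)-\sum_b\pi_k(b|s)U_k(s,b)$. For each action $a$, set
> $$\theta_{k+1}(s_k,a)=\theta_k(s_k,a)+\eta_k\hat A_k(X_k)\big(\mathbf 1\{a=a_k\}-\kappa\,\pi_k(a|s_k)\big).$$
> 2. Draw $X_k'\sim P_{\pi_{k+1}}(X_k,\cdot)$.
> 3. Set $Q_{k+1}(X_k)=Q_k(X_k)+\beta\,[R(X_k)+\gamma U_k(X_k')-Q_k(X_k)]$.
> 4. Publish
> $$U_{k+1}(X_k)=\begin{cases}Q_{k+1}(X_k)&\text{(ordinary critic)},\\ Q_k(X_k)&\text{(lagged critic)}.\end{cases}$$
> 5. Obtain $X_{k+1}$ from the sampler.
>
> All other entries are unchanged.

The choice $\kappa=1$ is the usual score-function actor. The choice $\kappa=0$ changes only the sampled logit. We consider three samplers.

- **Trajectory:** $X_{k+1}=X_k'$.
- **Restarts:** $X_{k+1}=X_k'$ with probability $\gamma$. Otherwise it is drawn from $\mu\otimes\pi_{k+1}$.
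- **Independent:** $X_{k+1}$ is a fresh draw from $d^{\pi_{k+1}}\otimes\pi_{k+1}$.

The next state has law $K^{\pi_{k+1}}(\cdot|X_k)$, where $K^\pi$ equals $P$, $\gamma P+(1-\gamma)\mu$ and $d^\pi$ respectively.

The algorithm of Kumar et al. (2024) has $\kappa=0$, the ordinary critic and the independent sampler, with their factor $H$ absorbed into $\eta_k$. They use $\pi_k$ in step 2, and the proofs cover this as well.

**Assumption 3.1 (State coverage).** For the trajectory sampler, every deterministic policy induces an irreducible chain on states. For the other two samplers, $\mu(s)>0$ for all $s$.

This assumption is in force throughout. It places no restriction on action probabilities. We begin with a frozen policy.

**Theorem 3.2 (Bias of the critic).** Let $\eta_k\equiv0$, $\pi=\pi_{\theta_0}$ and $\bar U_n=\frac1n\sum_{k=1}^nU_k$. The following hold for every sampler and every $\beta\in(0,1]$.

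(a) For the lagged critic, $\bar U_n\to Q^\pi$ almost surely, and
$$\|E\bar U_n-Q^\pi\|\le C/n,\qquad E\|\bar U_n-Q^\pi\|^2\le C/n.$$

(b) For the ordinary critic, $\limsup_n\|\bar U_n-Q^\pi\|_\infty\le\min\{\beta H^2,H\}$ almost surely.

The bound in (b) is sharp, and the error passes to the policy.

**Theorem 3.3 (Failure of the ordinary critic).** Let $\gamma\in[\frac12,1)$, $\beta\in(0,1]$ and $D=\frac1{128}\min\{\beta H^2,H\}$. There is an MDP satisfying Assumption 3.1 on which the ordinary critic with the trajectory sampler behaves as follows, almost surely, for every initialization and both values of $\kappa$.

(a) If $\eta_k\equiv0$, then $\liminf_kU_k(x)\ge Q^\pi(x)+3D$ at some pair $x$.

(b) If $\eta_k$ is nonincreasing and $\sum_k\eta_k=\infty$, then $\pi_k$ converges to a policy $\pi$ with $J^*-J^\pi\ge D$.

For the main result, the actor step sizes satisfy
$$\eta_k\text{ is nonincreasing},\qquad \eta_k\log k\to0,\qquad \eta_k\ge c\,(k+1)^{-\alpha}\text{ for some }\alpha<1.\tag{3}$$
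Call the actor *balanced* if $\kappa=1$ or $\sum_k\eta_k^2<\infty$. Put $\mathrm{gap}_k=J^*-J^{\pi_k}$ and $t_k=\sum_{l<k}\eta_l$.

**Theorem 3.4 (Main Result).** Let $\beta\in(0,1]$ and assume (3). Use the lagged critic with any of the samplers, or the ordinary critic with the independent sampler.

(a) $\mathrm{gap}_k\to0$ almost surely.

(b) If the actor is balanced, then $\sum_{k<n}E\,\mathrm{gap}_k\le C\log n/\eta_n$ for all $n\ge2$.

(c) Suppose the optimal policy is unique, or $k\eta_k^2\log k\to0$. Then $\sup_kk\eta_k\,\mathrm{gap}_k$ is finite almost surely. If the actor is balanced, this supremum has finite moments of all orders, so
$$J^*-EJ^{\pi_k}\le \frac{C}{k\eta_k}.$$

(d) If the optimal policy is unique, $\mathcal B\neq\emptyset$ and $\mu>0$, then $\liminf_kt_k\,\mathrm{gap}_k>0$ almost surely.

Two schedules give the rates in Table 1.

- With $\eta_k=1/(\sqrt{k+1}\log(k+3))$, part (c) gives $E\,\mathrm{gap}_k=O(k^{-1/2}\log k)$ for both actors. This is the conjectured rate up to a logarithm.
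- With $\eta_k=1/\log^2(k+3)$ and $\kappa=1$, the expected cumulative gap is $O(\log^3n)$. If the optimal policy is unique, then $E\,\mathrm{gap}_k=O(k^{-1}\log^2k)$.

The analysis has three components.

1. **Decoupling.** A lagged entry can be averaged as though the samples were independent.
2. **Relative errors.** The error in each logit is measured against that action's own probability, so no exploration constant is needed.
3. **Leaving plateaus.** The policy passes through boundedly many suboptimal plateaus, and the last exit time has finite moments of all orders.

## 4 Convergence Analysis

By Assumption 3.1, for every $\pi\in\Pi$ the pair kernel $\mathcal K^\pi(x,x')=K^\pi(s'|x)\pi(x')$ has a unique stationary law $\nu^\pi(x)=\nu^\pi(s)\pi(x)$. By compactness, $\nu^\pi(s)\ge\nu_{\min}>0$. Moreover, $\nu^\pi$ and $(I-\mathcal K^\pi+\mathbf 1\nu^\pi)^{-1}$ are Lipschitz on $\Pi$, including its boundary.

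We abbreviate $\nu^{\pi_k},v^{\pi_k},Q^{\pi_k},A^{\pi_k}$ to $\nu_k,v^k,Q^k,A^k$, and write $\mathbf 1_k(x)=\mathbf 1\{X_k=x\}$. Both tables stay in $[0,H]$. Hence each logit moves by at most $H\eta_k$ at step $k$.

Let $\mathcal F_k=\sigma(X_0,X_0',\dots,X_{k-1}',X_k)$. For the ordinary critic with the independent sampler, include $X_k'$ as well. In every case of Theorem 3.4, **$\theta_k$ and $U_k$ are $\mathcal F_{k-1}$-measurable**, and
$$p_k(x):=\Pr(X_k=x\mid\mathcal F_{k-1})=K^{\pi_k}(s|X_{k-1})\,\pi_k(x)\le\pi_k(x).$$
It is the measurability of $U_k$ that fails for the ordinary critic on a trajectory.

Let $q_k\in[0,1]$ be $\mathcal F_{k-1}$-measurable. A sequence $(g_k)_{k\ge1}$ is *negligible at scale $q_k$* if
$$g_k=\zeta_k+(B_{k+1}-B_k)+r_k,$$
where $\zeta_k$ is $\mathcal F_{k+1}$-measurable and
$$|\zeta_k|,|B_k|\le C,\qquad |r_k|\le C\eta_kq_k,\qquad E[\zeta_k|\mathcal F_{k-1}]=0,\qquad E[\zeta_k^2|\mathcal F_{k-1}]\le Cq_k.$$
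We write $g_k\simeq_xg_k'$ if the difference is negligible at scale $\pi_k(x)$.

**Lemma 4.1 (Decoupling).** Let $Y_k$ be uniformly bounded and $\mathcal F_{k-1}$-measurable. Suppose there is a pair $y$ such that $Y_{k+1}=Y_k$ whenever $X_k\ne y$. Then for every pair $x$ and every Lipschitz $f:\Pi\to\mathbb R$,
$$p_k(x)f(\pi_k)Y_k\simeq_x\nu_k(x)f(\pi_k)Y_k.$$

*Proof.* Let $s$ be the state of $x$. The function $\phi^\pi(z)=K^\pi(s|z)-\nu^\pi(s)$ has mean zero under $\nu^\pi$. Let $h^\pi$ solve the Poisson equation $h^\pi-\mathcal K^\pi h^\pi=\phi^\pi$, **normalized by $h^\pi(y)=0$**. This solution is bounded and Lipschitz on $\Pi$. Write $h_k=h^{\pi_k}$.

Either $X_k=y$ or $Y_{k+1}=Y_k$. In both cases,
$$h_k(X_k)\,(Y_{k+1}-Y_k)=0.\tag{4}$$
With $B_k=-h_k(X_{k-1})Y_k$, it follows that
$$\phi^{\pi_k}(X_{k-1})Y_k=\big[h_k(X_k)-\mathcal K^{\pi_k}h_k(X_{k-1})\big]Y_k+(B_{k+1}-B_k)+(h_{k+1}-h_k)(X_k)\,Y_{k+1}.$$
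This is negligible at scale $1$. Multiply by $\pi_k(x)f(\pi_k)$ and apply Lemma A.1(b). ∎

In the usual Poisson equation argument, the left side of (4) has order $\beta$ and produces the bias. Here we use a different normalization for each table entry, and the term is identically zero.

**Lemma 4.2 (Critic Recursion).** For every pair $x$, $\ \nu_k(x)\,(Q^k-U_k)(x)\simeq_x0$.

The critic's error need not be small at any single iteration. Once weighted by the visitation probability, it cancels over time, and this is the only form in which the actor uses it.

**Lemma 4.3 (Actor Recursion).** Write the actor update as $\theta_{k+1}=\theta_k+\eta_kg_k$. Then $g_k(x)\simeq_x\nu_k(x)A^k(x)$.

Define the local time, the tracking error and the logit sums by
$$\ell_{ij}(x)=\sum_{k=i}^{j-1}\eta_k\nu_k(x),\qquad \mathcal E_{ij}(x)=\theta_j(x)-\theta_i(x)-\sum_{k=i}^{j-1}\eta_k\nu_k(x)A^k(x),$$
$$\Sigma_k(s)=\sum_a\theta_k(s,a),\qquad \Theta=\sup_{k,s}|\Sigma_k(s)|.$$

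**Lemma 4.4 (Tracking).** For every $\rho\in(0,1)$ there is a random time $N\ge2$, with finite moments of all orders, such that $\eta_N\le\rho$ and the following hold for all $j\ge i\ge N$.

- **(T1)** $|\mathcal E_{ij}(x)|\le\rho\,(1+\ell_{ij}(x))$ for every $x$.
- **(T2)** If the actor is balanced, then $\|\theta_i\|_\infty\le C(\Theta+\log i)$, and $e^\Theta$ has finite moments of all orders.
- **(T3)** If the optimal policy is unique, then $|\Sigma_j(s)-\Sigma_i(s)|\le\rho\,\big(1+\sum_{b:(s,b)\in\mathcal B}\ell_{ij}(s,b)\big)$.
- **(T4)** If $k\eta_k^2\log k\to0$, then $\|\mathcal E_{ij}\|_\infty\le\rho$ whenever $j\le2i$.

Let $\mathcal V$ be the finite set of value vectors of deterministic policies. A *$\delta$-plateau at $v\in\mathcal V$* is an interval of iterations on which $\|v^k-v\|_\infty<\delta$. The *duration* of $[i,j]$ is $t_j-t_i$.

**Lemma 4.5 (Plateaus).** For every small $\delta>0$, if $\rho$ is small enough, then $[N,\infty)$ splits into at most $C$ intervals. Each is a $\delta$-plateau or has duration at most $2$.

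**Lemma 4.6 (Escape).** For small enough $\delta$ and then small enough $\rho$, the last interval is almost surely a plateau $[N^*,\infty)$ at $v^*$. If the actor is balanced, $N^*$ has finite moments of all orders.

After $N^*$, every suboptimal action has a uniformly negative advantage. The rates in Theorem 3.4 then follow from (T1)–(T4), as shown in Appendix C.

## 5 Discussion

The failure of the ordinary critic has a simple cause. The route by which a trajectory returns to a pair can reveal how it last left that pair, and that departure has weight $\beta$ in the entry being read. By the Markov property, the return route reveals nothing about earlier departures. Withholding one update is therefore enough, however slowly the chain mixes.

**Can the complexity be improved further?** For these actors, Theorem 3.4(d) leaves room only for logarithmic factors. The constants are a separate matter. Ours depend on the MDP, including its action gaps, so there is no conflict with minimax lower bounds of order $\epsilon^{-2}$. We do not claim that they are polynomial; even exact softmax policy gradient can need exponential time (Li et al., 2023).

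Two questions remain open. One is a last-iterate $\tilde O(\epsilon^{-1})$ bound when optimal actions are tied. The other is an analogue of the lag for function approximation, where one parameter is shared by many states.

## Appendix A. Supporting Results

**Lemma A.1.**

(a) If $g_k$ is $\mathcal F_{k+1}$-measurable and $|g_k|\le C(\mathbf 1_k(x)+\pi_k(x))$, then $g_k\simeq_xE[g_k|\mathcal F_{k-1}]$.

(b) If $g_k$ is negligible at some scale and $f$ is Lipschitz on $\Pi$, then $\pi_k(x)f(\pi_k)g_k\simeq_x0$.

*Proof.* For (a), $p_k(x)\le\pi_k(x)$ gives $E[g_k^2|\mathcal F_{k-1}]\le C\pi_k(x)$.

For (b), put $f_k=\pi_k(x)f(\pi_k)$. This is $\mathcal F_{k-1}$-measurable and satisfies $|f_k|\le C\pi_k(x)$. Since logits move by at most $H\eta_k$, we also have $|f_{k+1}-f_k|\le C\eta_k\pi_k(x)$. The terms $f_k\zeta_k$ and $f_kr_k$ have the required form, and so does
$$f_k(B_{k+1}-B_k)=(f_{k+1}B_{k+1}-f_kB_k)-(f_{k+1}-f_k)B_{k+1}.\qquad∎$$

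Call events $G_i$ *overwhelming* if $\Pr(G_i^c)=O(i^{-m})$ for every $m$. In that case, the first time after which they all hold has finite moments of all orders.

**Lemma A.2.** Assume (3). If $g_k$ is negligible at scale $q_k$ and $\rho\in(0,1)$, then the following events are overwhelming:
$$G_i=\Big\{\Big|\sum_{k=i}^{j-1}\eta_kg_k\Big|\le\rho\Big(1+\sum_{k=i}^{j-1}\eta_kq_k\Big)\text{ for all }j\ge i\Big\}.$$

*Proof.* By summation by parts, the $B$ terms contribute at most $C\eta_i$. The $r$ terms contribute at most $C\eta_i\sum\eta_kq_k$.

Along each parity class of $k$, the $\zeta_k$ are martingale differences. Take $\lambda=c\rho/\eta_i$ with $c$ small. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives, for $k\ge i$,
$$E[e^{\pm\lambda\eta_k\zeta_k}|\mathcal F_{k-1}]\le e^{\lambda\rho\eta_kq_k/4}.$$
Apply the maximal inequality for nonnegative supermartingales. Except with probability $4e^{-\lambda\rho/4}$, each parity class contributes at most $\frac\rho4(1+\sum\eta_kq_k)$ in absolute value, for all $j$. This probability decays faster than any power of $i$, because $\eta_i\log i\to0$. ∎

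## Appendix B. Deriving Recursions

For the lagged critic, Lemma 4.1 applies to $Y_k=U_k(y)$ and to $Y_k=1$. We may therefore replace $p_k(x)$ by $\nu_k(x)$ in front of any affine function of $U_k$ whose coefficients are Lipschitz in $\pi_k$. For the independent sampler, $p_k=\nu_k$ already.

**Proof of Lemma 4.2.** Put $Z_k=Q_k/\beta+U_k$ for the lagged critic and $Z_k=Q_k/\beta$ for the ordinary one. Steps 3 and 4 give
$$Z_{k+1}(x)-Z_k(x)=\mathbf 1_k(x)\,[R(x)+\gamma U_k(X_k')-U_k(x)].\tag{5}$$
The left side is $\simeq_x0$, since $Z_k$ is bounded.

Let $\xi_k=R+\gamma P_{\pi_k}U_k-U_k$. Given $\mathcal F_{k-1}$, the right side of (5) has mean $p_k(x)\xi_k(x)+O(\eta_k\pi_k(x))$. The error accounts for the use of $\pi_{k+1}$ in step 2. Lemma A.1(a) and decoupling give
$$\nu_k(x)\xi_k(x)\simeq_x0.\tag{6}$$

Now $Q^k-U_k=(I-\gamma P_{\pi_k})^{-1}\xi_k$. Put $M^\pi(x,\cdot)=\gamma P(\cdot|x)(I-\gamma P^\pi)^{-1}$. Then
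$$\nu_k(x)(Q^k-U_k)(x)=\nu_k(x)\xi_k(x)+\pi_k(x)\sum_{y=(s',a')}\frac{\nu_k(s)M^{\pi_k}(x,s')}{\nu_k(s')}\;\nu_k(y)\xi_k(y).$$
Only state probabilities appear in the denominators, so the fractions are Lipschitz on $\Pi$. Apply (6) and Lemma A.1(b). ∎

**Proof of Lemma 4.3.** Since $\sum_b\pi_k(b|s)\hat A_k(s,b)=0$, we have $E[g_k(x)|\mathcal F_{k-1}]=p_k(x)\hat A_k(x)$ for both values of $\kappa$. Lemma A.1(a) and decoupling give $g_k(x)\simeq_x\nu_k(x)\hat A_k(x)$. With $e_k=Q^k-U_k$,
$$\nu_k(x)(A^k-\hat A_k)(x)=\nu_k(x)e_k(x)-\pi_k(x)\sum_b\nu_k(s,b)e_k(s,b).$$
This is $\simeq_x0$ by Lemmas 4.2 and A.1(b). ∎

**Proof of Theorem 3.2.** (a) The proof of Lemma 4.2 does not use (3). When $\eta_k\equiv0$, the terms $r_k$ vanish, so
$$\nu^\pi(x)(Q^\pi-\bar U_n)(x)=\frac1n\sum_{k=1}^n\zeta_k+\frac{B_{n+1}-B_1}n.$$
Here $\nu^\pi(x)>0$, and the sum splits into two martingales with bounded increments. All three claims follow.

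(b) Use the filtration without $X_k'$. Define an auxiliary lagged copy of the ordinary table by $\tilde U_0=Q_0$ and $\tilde U_{k+1}(X_k)=Q_k(X_k)$. Lemma 4.1 applies to its entries, and $\|Q_k-\tilde U_k\|_\infty\le\beta H$.

Identity (5) holds for $\tilde U_k$ and $Z_k=Q_k/\beta+\tilde U_k$, with an extra term of size at most $\gamma\beta H$ inside the bracket. Repeat the derivation of (6), average over $k$, and use $\frac1n\sum\mathbf 1_k(x)\to\nu^\pi(x)$. The Bellman residual of the average of $\tilde U_k$ then has limit superior at most $\gamma\beta H$ in sup norm.

That average is therefore asymptotically within $\gamma\beta H^2$ of $Q^\pi$. So $\bar U_n$ is asymptotically within $\gamma\beta H^2+\beta H=\beta H^2$. The bound $H$ is immediate. ∎

**Proof of Lemma 4.4.** It suffices to show that each property holds on overwhelming events indexed by $i$.

*(T1).* Combine Lemmas 4.3 and A.2 with $\pi_k(x)\le\nu_k(x)/\nu_{\min}$.

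*(T4).* Use the decomposition in Lemma 4.3. On $[i,2i]$, the $B$ and $r$ terms contribute $O(\eta_i+i\eta_i^2)=o(1)$. By Azuma's maximal inequality, the $\zeta$ terms exceed $\rho/2$ with probability at most $Ce^{-c/(i\eta_i^2)}$. This decays faster than any power of $i$.

*(T3).* For $\kappa=1$, $\Sigma_k(s)$ is constant. For $\kappa=0$, its increment is $\eta_k\mathbf 1\{s_k=s\}\hat A_k(X_k)$, which has mean zero given $\mathcal F_{k-1}$. Its conditional variance is at most $\eta_k^2H^2(1-\pi_k(a^*|s))$, where $a^*$ is the optimal action. Apply Lemma A.2 with $q_k=1-\pi_k(a^*|s)$.

*(T2).* For a balanced actor, $\Theta$ is constant or, by Azuma's inequality, sub-Gaussian.

Fix $x$ and put $m=\lceil\log i\rceil$. The probability that at least $m$ times $k\in[1,i]$ have both $X_k=x$ and $\pi_k(x)\le i^{-2}$ is at most $\binom imi^{-2m}\le i^{-m}$. Work outside this event.

Whenever $\theta_k(x)\le-\Theta-2\log i$, we have $\pi_k(x)\le i^{-2}$. In this region the logit moves by at most $H\eta_0$ when $x$ is sampled, and by at most $H\eta_0i^{-2}$ otherwise. Hence $\theta_i(x)\ge-\Theta-C\log i$. This holds for all $x$, and $\Sigma_i(s)\le\Theta$ gives the upper bound. ∎

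## Appendix C. Solving Recursions

**Proof of Lemma 4.5.** Consider the flow $\dot\theta(x)=\nu^{\pi_\theta}(x)A^{\pi_\theta}(x)$. Its vector field is bounded and Lipschitz. By (1), $\dot F\ge\nu_{\min}\|\psi\|_2^2$ along the flow.

If $\psi^\pi=0$, then every deterministic policy supported by $\pi$ has value $v^\pi$, so $v^\pi\in\mathcal V$. Put $O_r=\{\pi:\operatorname{dist}_\infty(v^\pi,\mathcal V)<r\}$. By compactness, $\|\psi\|$ is bounded below outside $O_r$. It is also Lipschitz along the flow. So the flow started outside $O_r$ raises $F$ by at least some $\sigma(r)>0$ in unit time.

Put $\sigma=\sigma(\delta)$. Choose $r>0$ and then $\omega>0$ with
$$2S|\mathcal V|r\le\sigma/8,\qquad \omega\le\sigma(r),\qquad(|\mathcal V|+1)\,\omega\le\sigma/8.$$
By (T1) and Gronwall's inequality, over any duration at most $2$ after $N$, the iterates stay within $C\rho$ of the flow with the same starting point. Take $\rho$ so small that the values of $F$ differ by at most $\omega$.

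Given $j>i\ge N$, cut $[i,j]$ into blocks of duration in $[1,2]$ and a remainder of duration below $1$. Over each piece, $F$ falls by at most $\omega$. Over a full block it can fall only if the block starts in $O_r$. Thus every level crossed downward by a full block lies in $F(O_r)-[0,\omega]$, a set of measure at most $|\mathcal V|(2Sr+\omega)$. It follows that
$$F(\pi_j)\ge F(\pi_i)-\sigma/4.$$

If $\pi_i\notin O_\delta$, the first block gains at least $\sigma-\omega$. Hence $F(\pi_j)\ge F(\pi_i)+\sigma/2$ whenever $t_j\ge t_i+2$. Since $0\le F\le SH$, the times outside $O_\delta$ are covered by at most $2SH/\sigma+1$ intervals of duration at most $2$.

Finally, take $3\delta$ below the separation of $\mathcal V$, and $\rho$ so small that $\|v^{k+1}-v^k\|_\infty\le\delta$ for $k\ge N$. The nearest point of $\mathcal V$ is then constant on each remaining interval. ∎

**Proof of Lemma 4.6.** For $v\in\mathcal V$, put $A_v(x)=R(x)+\gamma P(\cdot|x)v-v(s)$. By the Bellman optimality equation, we can choose $\Delta\in(0,1)$ such that every $v\in\mathcal V\setminus\{v^*\}$ has a pair with $A_v(x)\ge3\Delta$, and $A^*\le-3\Delta$ on $\mathcal B$. Take $\delta\le\Delta/2$ and $\rho\le\Delta$. On a plateau at $v$, we then have $|A^k-A_v|\le\Delta$.

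Let $[i,j]$ be a plateau at $v\ne v^*$. Pick $x=(s,a)$ with $A_v(x)\ge3\Delta$, and put $L=\|\theta_i\|_\infty$. By (T1),
$$\theta_k(x)\ge-L-1+\Delta\,\ell_{ik}(x)\qquad(i\le k\le j).\tag{7}$$

Let $y$ be another pair at $s$. Whenever $\theta_k(y)<-L$,
$$\nu_k(y)=\nu_k(x)\,e^{\theta_k(y)-\theta_k(x)}\le\nu_k(x)\,e^{1-\Delta\ell_{ik}(x)}.$$
Comparing with $\int_0^\infty e^{-\Delta u}du$, the total local time of $y$ at such iterations is at most $C$. Apply (T1) to each excursion of $\theta_k(y)$ below $-L$. This shows that **every logit at $s$ stays above $-L-C$ throughout the plateau.**

Put $\Theta_s=\sup_k|\Sigma_k(s)|$. Every logit at $s$ is then also at most $C(1+L+\Theta_s)$. Hence $\nu_k(x)\ge e^{-C(1+L+\Theta_s)}$, while (7) gives $\ell_{ij}(x)\le C(1+L+\Theta_s)$. Therefore
$$t_j-t_i\le e^{C(1+L+\Theta_s)}.\tag{8}$$

Suppose the plateau were infinite. Then the martingale $\Sigma_k(s)$ would be bounded below. A martingale with bounded increments converges almost surely on the event that it is bounded below. So $\Theta_s<\infty$, and (8) contradicts $t_j\to\infty$. The last interval is thus a plateau at $v^*$.

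For a balanced actor, (T2) gives $L\le C(\Theta+\log i)$. By (3), $cj^{1-\alpha}\le t_j\le Cj$. So if an interval other than the last starts at $i$, the next one starts by time $(ie^\Theta)^C$. There are boundedly many intervals, so $N^*\le(Ne^\Theta)^C$. This has finite moments of all orders. ∎

**Proof of Theorem 3.4.** Part (a) follows from Lemma 4.6, since $\delta$ can be arbitrarily small.

For $k\ge N^*$, we have $A^k\le-2\Delta$ on $\mathcal B$. So (T1) gives
$$\theta_j(x)-\theta_i(x)\le1-\Delta\,\ell_{ij}(x)\qquad(x\in\mathcal B,\ j\ge i\ge N^*).\tag{9}$$

*Part (b).* By (9) and (T2), $\ell_{N^*n}(x)\le C(\Theta+\log n)$ for $x\in\mathcal B$ and $n\ge N^*$. Using (2) and the monotonicity of $\eta_k$,
$$\sum_{k<n}\mathrm{gap}_k\le HN^*+C(\Theta+\log n)/\eta_n.$$
Take expectations.

*Part (c), unique optimal policy.* Fix $x=(s,b)\in\mathcal B$, and let $a^*$ be optimal at $s$. Summing (9) over the suboptimal actions at $s$ and using (T3) gives $\theta_j(s,a^*)\ge\theta_i(s,a^*)-C$.

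The identity $\sum_a\pi_i(a|s)A^i(s,a)=0$ implies $\pi_i(a^*|s)\ge2\Delta/(H+2\Delta)$. Applying (9) to the ratio $\pi(x)/\pi(a^*|s)$ therefore gives
$$\pi_j(x)\le C\,\pi_i(x)\,e^{-\Delta\ell_{ij}(x)}.$$
Multiply by $\eta_i$ and sum over $N^*\le i<j$:
$$(t_j-t_{N^*})\,\pi_j(x)\le C\sum_i\big(\ell_{ij}(x)-\ell_{i+1,j}(x)\big)e^{-\Delta\ell_{ij}(x)}\le C/\Delta.$$
Since $j\eta_j\le t_j$, we obtain $\sup_jj\eta_j\,\mathrm{gap}_j\le CN^*$.

*Part (c), when $k\eta_k^2\log k\to0$.* Regard $\psi$ and $F$ as functions of $\theta$. By (1), the derivatives of $A^{\pi_\theta}$ are $O(\|\psi\|)$. The derivatives of $\pi_\theta(x)$ are $O(\pi_\theta(x))$. Thus $\|\nabla\psi\|\le C\|\psi\|$, and Gronwall's inequality gives
$$\|\psi(\theta')-\psi(\theta)\|\le C\|\theta'-\theta\|\,\|\psi(\theta)\|\qquad\text{when }\|\theta'-\theta\|\le1.$$

Fix $i\ge N^*$, and put $\vartheta_k=\theta_k-\mathcal E_{ik}$ for $i\le k\le2i$. Then
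$$\vartheta_{k+1}(x)=\vartheta_k(x)+\eta_k\nu_k(s)\,\psi(\theta_k)(x).$$
By (T4), the segment $[\vartheta_k,\vartheta_{k+1}]$ lies within $C\rho$ of $\theta_k$. Integrating (1) along it gives
$$F(\vartheta_{k+1})-F(\vartheta_k)\ge(\nu_{\min}-C\rho)\,\eta_k\|\psi(\theta_k)\|_2^2.$$
This $C$ does not depend on $\rho$, so we may take $C\rho\le\nu_{\min}/2$.

We have $\|\psi(\theta_k)\|_2\ge2\Delta\max_{x\in\mathcal B}\pi_k(x)$. By (2), this maximum is comparable to $u_k=F^*-F(\vartheta_k)$. Hence $u_{k+1}\le u_k-c\eta_ku_k^2$, which gives $u_j\le C/(t_j-t_i)$.

Taking $i=\lceil j/2\rceil$ yields $\mathrm{gap}_j\le C/(j\eta_j)$ for $j\ge2N^*$. Again $\sup_jj\eta_j\,\mathrm{gap}_j\le CN^*$. Lemma 4.6 completes both cases of (c).

*Part (d).* Fix a state $s$ with a suboptimal action. Put $q_k=1-\pi_k(a^*|s)$ and $\ell_{ij}=\sum_{b\ne a^*}\ell_{ij}(s,b)$. By (T1) and (T3), each logit at $s$ moves by at most $C(1+\ell_{ij})$ between times $i$ and $j$.

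Since $q_k\to0$, we must have $\ell_{Nj}\to\infty$. For large $j$, choose $i\ge N$ with $1\le\ell_{ij}\le2$. Then $q_k\le Cq_j$ on $[i,j]$, so $1\le Ct_jq_j$. Finally, $\mathrm{gap}_j\ge3\Delta\,\mu(s)\,q_j$. ∎

## Appendix D. Proof of Theorem 3.3

**Construction.** Put $n=\lceil H\rceil$ and $p=D/H^2$. Choose $m\ge2$ with $\gamma^mH\le D/2$. The distribution $\mu$ is concentrated at a state $o$, which has two actions. Every other state has one action. A *corridor* is a deterministic path of states.

- Action 1 at $o$ pays $0$ and leads to $y_1$.
- Action 2 at $o$ pays $3D/H$ and enters a corridor $\mathcal C_0$ of $m-1$ states, each paying $3D/H$. Its last state leads to $o$ or $y_1$ with equal probability.
- Each of $y_1,\dots,y_n$ pays $0$. From $y_i$, the chain enters corridor $\mathcal C_i$ with probability $p$. Otherwise it moves to $y_{\min(i+1,n)}$.
- For $i\ge1$, corridor $\mathcal C_i$ has $n$ states, each paying $1$. It leads to $y_{i-1}$ if $i\ge2$, and to the start of $\mathcal C_0$ if $i=1$.

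Both deterministic policies induce irreducible chains. Whatever the actor does, every state is visited infinitely often, and the visits to $o$ have positive lower density, almost surely.

**True values.** After action 1, no reward is received until a corridor is entered, which has probability $p$ at each step. So for every policy $\pi$,
$$Q^\pi(o,1)\le pH^2=D.$$
Action 2 gives $J^*\ge3D(1-\gamma^m)\ge\frac52D$.

**Both actions are played infinitely often.** Put $z_k=\theta_k(o,1)-\theta_k(o,2)$. At a visit to $o$, let $q_k$ be the probability of the action not played. Step 1 gives
$$z_{k+1}-z_k=\eta_k\,q_k(2q_k)^\kappa\,[Q_k(o,1)-Q_k(o,2)].\tag{10}$$
Suppose action $a$ is played finitely often. The conditional Borel–Cantelli lemma gives $\sum_{k:s_k=o}\pi_k(a|o)<\infty$. By (10), $z_k$ then converges. So $\pi_k(a|o)$ is bounded below, a contradiction.

**The critic's values.** Each entry is an exponential moving average of its targets. Its limit inferior and limit superior therefore lie between those of the targets. Working backward along corridors gives
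$$\limsup_kQ_k(o,2)\le3D+\gamma^mH\le\tfrac72D.$$
In the same way, the entry at the start of each $\mathcal C_i$ with $i\ge1$ has limit inferior at least $h=(1-\gamma^n)H\ge H/2$.

Write $y_0=o$. Define $\lambda_{n+1}=0$ and
$$\lambda_i=\gamma\,[\beta h+(1-\beta)\lambda_{i+1}]\le h.$$
We claim that the values of $Q(y_i)$ read on transitions $y_{i-1}\to y_i$ have limit inferior at least $\lambda_i$.

Argue by downward induction on $i$. The targets at $y_i$ have limit inferior at least $\gamma\lambda_{i+1}$; for $i=n$ this is just nonnegativity. So the same bound holds for the entry $Q(y_i)$.

The only way to get from $y_i$ back to $y_{i-1}$ is through $\mathcal C_i$. Hence, at every transition $y_{i-1}\to y_i$ except possibly the first, **the most recent update of $Q(y_i)$ used the rare transition into $\mathcal C_i$.** The value read is thus asymptotically at least $(1-\beta)\gamma\lambda_{i+1}+\beta\gamma h=\lambda_i$. This proves the claim.

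It follows that
$$\liminf_kQ_k(o,1)\ge\gamma\lambda_1=\gamma^2\beta h\,\frac{1-(\gamma(1-\beta))^n}{1-\gamma(1-\beta)}\ge\frac H{16}\cdot\frac{\beta H}{1+\beta H}\ge4D.$$
Together with $Q^\pi(o,1)\le D$, this proves (a).

**The limiting policy.** Eventually $Q_k(o,1)-Q_k(o,2)\ge D/4$, so $z_k$ is eventually nondecreasing. If it were bounded, (10) would give $\sum_{k:s_k=o}\eta_k<\infty$. This is impossible, because $\eta_k$ is nonincreasing and not summable, and the visits to $o$ have positive lower density.

Hence $\pi_k(1|o)\to1$. The limiting policy has return at most $D$, while $J^*\ge\frac52D$. This proves (b). ∎
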